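\documentclass[11pt,oneside]{amsart}
\usepackage{mathpazo}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{The Communication Cost of Unknown Loop Bounds in Projective Nested Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The order in which a loop nest performs its iterations determines how much data it moves between cache and main memory. For \emph{projective} nests, whose arrays are indexed by subsets of the loop indices, Dinh and Demmel computed an optimal tiling from the cache size $M$ and the loop bounds. We ask what it costs to fix the order \emph{before} the bounds are known, and then skip the iterations that are out of range.

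We show that every projective nest with $n$ arrays and freely reorderable iterations has a single order, depending on $M$, whose restriction to each box $[L_1]\times\dots\times[L_d]$ is within a factor $O((\log\log M)^{\lfloor (n-1)/2\rfloor})$ of the best schedule for that box. For every $n$ we give a nest on which no order, even a randomized one, does asymptotically better. We also determine the loss for every nest with three arrays, where it is $\Theta(1)$ or $\Theta(\log\log M)$, and for three-way MTTKRP. On one three-array nest, conventional tiling with fixed block sizes loses $\Omega(\sqrt M)$, and so does every order if the loops' starting values are unknown too. All constants depend on the nest.
\end{abstract}

\maketitle

\section{Introduction}

Matrix products, tensor contractions and pairwise interactions can all be written in the form
\begin{equation}\label{eq:nest}
\begin{aligned}
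&\text{for }x\in[L_1]\times\dots\times[L_d]:\\
&\qquad\text{operate on }A_1[\phi_1(x)],\dots,A_n[\phi_n(x)],
\end{aligned}
\end{equation}
where $[L_i]=\{1,\dots,L_i\}$ and each $\phi_j$ selects some of the coordinates of $x$. Such a nest is called \emph{projective}. Reordering its iterations can reduce the traffic to a cache of $M$ words by a factor polynomial in $M$.

For a given instance, the best order is well understood. The lower bound of Hong and Kung for matrix multiplication \cite{HK81} was extended to general nests in \cite{CDK13}, and is attained by tilings when the bounds are large \cite{CDK13,DR16}. Dinh and Demmel \cite{DD20} treated arbitrary bounds in the projective case, with a linear program that takes $L_1,\dots,L_d$ as input and returns an optimal tile. Bounds and algorithms that adapt to the problem's dimensions are also known for particular kernels \cite{BKR18,ABGKR22,CDDHH22}.

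All of these schedules are allowed to depend on the $L_i$. The same is true of cache-oblivious matrix multiplication, which splits the longest dimension \cite{FLPR99}, and of the ``shape-oblivious'' multiplication of \cite{GHD26}, which generates a space-filling curve for the given grid. There are reasons to want an order that does not. Compilers often do not know tensor shapes \cite{Z22}. Moreover, an order that changes with the bounds can change the rounding errors, so that the result for one input depends on the size of the batch containing it. This has prompted work on batch-invariant kernels \cite{He25,BI26}.

We therefore ask: \emph{how close to optimal can one order of $\N^d$ be on all the boxes $[L_1]\times\dots\times[L_d]$ at once?} For matrix multiplication the question is easy to miss, since cubical blocks clipped to the box are always optimal up to a constant. Consider instead the interactions between the members $u$ of a group $x_1$ and the members $v$ of a group $x_0$:
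\begin{equation}\label{eq:ex}
\begin{aligned}
&\text{for }(x_0,x_1,u,v)\in[L_0]\times[L_1]\times[L_u]\times[L_v]:\\
&\qquad A(x_0,x_1)\mathrel{+}=f\big(B(x_1,u),\,C(x_0,v)\big).
\end{aligned}
\end{equation}
Let $2^m\approx M/3$. A $2^{m-\alpha}\times2^{\alpha}$ block of $A$ can stay in cache while all $u\le2^{m-\alpha}$ and $v\le2^\alpha$ are processed. So if $L_uL_v\le2^m$, one sweep over $A$ is enough, but the shape of the blocks depends on the bounds. We will see that any fixed choice of block sizes loses a factor $\Omega(\sqrt M)$. Giving each dyadic range of $(u,v)$ a sweep of its own can still take $\Theta(\log^2M)$ sweeps.

One can do much better. The pair $(u,v)$ is compatible with every $\alpha$ in the interval $[\log v,\,m-\log u]$. Assign it to the integer in that interval divisible by the highest power of two, and make one sweep for each $\alpha$. When $L_uL_v\le 2^m$, the intervals that occur in the box have a common point, so only $O(\log m)=O(\log\log M)$ of the sweeps are nonempty.

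This paper shows that such doubly logarithmic behavior is general, and finds the worst-case exponent. For projective nests with $n$ arrays and freely reorderable iterations, the worst-case price of not knowing the bounds is
\[
\Theta\Big((\log\log M)^{\lfloor(n-1)/2\rfloor}\Big).
\]
The order is explicit, may depend on $M$, and achieves this bound with LRU replacement, however large the $L_i$ are. The lower bound applies to all orders, tiled or not, even if they are randomized and the replacement policy knows the bounds.

We know of no earlier upper or lower bounds for this problem on general nests. The idea of fixing one order and restricting it to each instance comes from universal travelling salesman tours \cite{PB89,JLNRS05}. Brodal and Fagerberg \cite{BF03} proved lower bounds for a different kind of ignorance, that of the cache parameters. Choosing the coarsest dyadic point of an interval is a familiar device, used for instance for online hitting sets \cite{ES14}, and our generalization borrows from Whitney decompositions the idea of matching the grid to the distance from the boundary.

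Section \ref{sec:known} reviews the case of known bounds. We prove the lower bound in Section \ref{sec:lower} and construct the order in Section \ref{sec:upper}. Section \ref{sec:examples} settles all three-array nests and MTTKRP and proves the $\sqrt M$ bounds, and Section \ref{sec:disc} lists what remains open.

\section{Problem Setup and Notation}

Let $\N=\{1,2,\dots\}$ and $[L]=[L_1]\times\dots\times[L_d]$. Logarithms are to base two. For a vector $k$ and a set of coordinates $E$, we write $k_E$ for the restriction and $k(E)=\sum_{i\in E}k_i$. Inequalities between vectors are coordinatewise. A \emph{box} is a product of nonempty finite intervals of $\N$, and it is \emph{anchored} if every interval starts at $1$.

In \eqref{eq:nest} the $n$ arrays are distinct, $\phi_j$ projects onto a nonempty \emph{support} $S_j\subseteq[d]$, and the supports cover $[d]$. As in \cite{DD20}, the iterations may be performed in any order. The cache holds $M$ words and starts empty, words are moved one at a time, and an iteration needs its $n$ operands in cache. We count loads; including stores would at most double the cost. The nest is fixed, all implied constants may depend on it, and $M$ is sufficiently large. We put
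\[
m=\lfloor\log(M/n)\rfloor,\qquad\text{so that}\qquad n2^m\le M<2n2^m.
\]

For a finite $Y\subset\N^d$ and a linear order $\prec$ on $\N^d$, let $Q_\prec(Y)$ be the least number of loads needed to execute $Y$ in that order. Let $Q^*(Y)$ be the minimum over all orders. The \emph{price} of the nest is
\begin{equation}\label{eq:price}
P(M)=\inf_{\prec}\ \sup_{L\in\N^d}\ \frac{Q_\prec([L])}{Q^*([L])}.
\end{equation}
For a randomized order, the numerator is replaced by its expectation.

A \emph{segment} is a set of consecutive iterations of an execution. We use two standard facts.
\begin{enumerate}
\item[(S1)] An execution with $Q$ loads splits into at most $Q/M+1$ segments that touch at most $2M$ words each: cut after every $M$th load \cite{HK81}.
\item[(S2)] During a segment that touches at most $M$ words, LRU loads each word at most once \cite{ST85}.
\end{enumerate}
If $Y$ touches at most $M$ words, then LRU is optimal in every order by (S2). Otherwise $Q^*(Y)>M$. For upper bounds it therefore suffices to compare the cost of LRU with $Q^*(Y)+M$.

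\section{Known Loop Bounds}\label{sec:known}

This section restates the linear program and lower bound of \cite{DD20} in the form we need. For $G\subseteq[d]$, logarithmic bounds $k\ge0$ and logarithmic capacities $\mu\in\R_{\ge0}^n$, define
\begin{equation}\label{eq:primal}
q_G(k;\mu)=\min\big\{k(G)-\lambda(G):\ \lambda\in\R^G,\ 0\le\lambda\le k_G,\ \lambda(S_j\cap G)\le\mu_j\ \ \forall j\big\}.
\end{equation}
Up to rounding, this is the logarithm of the number of tiles with sides $2^{\lambda_i}$ needed for the loops in $G$. We write $q_G(k;m)$ when all capacities equal $m$, and $q(k)=q_{[d]}(k;m)$.

The dual of maximizing $\lambda(G)$ is to minimize $\sum_js_j\mu_j+\sum_{i\in G}\zeta_ik_i$ over $s,\zeta\ge0$ with $\zeta_i+\sum_{j:\,i\in S_j}s_j\ge1$. Given $s$, the best choice is $\zeta_i=1-g_i(s)$, where $g_i(s)=\min\{1,\sum_{j:\,i\in S_j}s_j\}$. Hence
\begin{equation}\label{eq:dual}
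q_G(k;\mu)=\max_{s\ge0}\Big(\sum_{i\in G}g_i(s)k_i-\sum_js_j\mu_j\Big).
\end{equation}
The dual polyhedron does not depend on $k$ or $\mu$, and the optimum is attained at a vertex. So we may fix, for each $G$, a finite set $\cS_G\subset\R^n_{\ge0}$ in which the maximum \eqref{eq:dual} is always attained. We take $\cS_\emptyset=\{0\}$. By \eqref{eq:dual}, $q_G$ is nondecreasing in $k$ and nonincreasing in $\mu$.

\begin{lem}[\cite{DD20}]\label{lem:dd}
If $\beta_i=\lceil\log L_i\rceil$ for all $i$, then $Q^*([L])+M=\Omega(M2^{q(\beta)})$.
\end{lem}

\begin{proof}
Let $s\in\cS_{[d]}$ attain $q(\beta)$. Give weight $s_j$ to $S_j$ and weight $1-g_i(s)$ to $\{i\}$. Every coordinate is covered with total weight at least one. By the projective Brascamp--Lieb inequality \cite[Theorem 6.6]{CDK13}, a segment touching at most $2M$ words has at most $(2M)^{\sum_js_j}\prod_iL_i^{1-g_i(s)}$ iterations. So (S1) gives
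\[
Q^*([L])/M+1\ \ge\ (2M)^{-\sum_js_j}\prod_iL_i^{g_i(s)}=\Omega(2^{q(\beta)}).\qedhere
\]
\end{proof}

\section{The Lower Bound}\label{sec:lower}

An arbitrary order has no tiles, so we first define a local substitute for the tile shape. We then show that (a) in one box, this shape is constrained by the bounds; (b) an iteration has nearly the same shape in any two boxes containing it; and (c) in a random box, the iterations that use one array entry must therefore have many different shapes, which forces many loads.

Fix $c\ge1$. Throughout this section, one array $A$ is indexed by exactly the loops $x=(x_0,\dots,x_c)$, and $w$ denotes the vector of the remaining loops. For each $t\in[c]$ there is an array $B_t$ whose indices include $x_t$, and an array $C_t$ whose indices include $x_{-t}=(x_i)_{i\ne t}$. The nest may have further arrays. For a box $W$ of values of $w$, let $\pi^B_t(W)$ be the logarithm of the size of its projection onto the coordinates of $w$ that index $B_t$. Define $\pi^C_t(W)$ likewise.

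Let $X=[2^m]^{c+1}$, so that $|X|\ge M$. Fix an order $\prec$ and a number $K\ge1$. The \emph{run} on $W$ is an execution of $X\times W$ in this order with the fewest loads. Call $W$ \emph{cheap} if $Q_\prec(X\times W)\le K|X|$. By (S1), the run on a cheap box splits into at most $2K|X|/M$ segments touching at most $2M$ words each, and we fix such a splitting. If $\prec$ is random, the bounds on loads and segments are meant in expectation, and all probabilities below include the choice of $\prec$. Each of our counts is a bound per segment multiplied by the number of segments, so the proofs are unaffected.

For a segment $T$, let $X_T$ be the set of $x$ for which $T$ touches $A(x)$. Then $|X_T|\le2M$. A \emph{$t$-line} is a subset of $X$ obtained by fixing $x_{-t}$. The \emph{shape} of $T$ at $x\in X_T$ is the vector with entries
\[
\ell_t(x,T)=\log\big|\{x'\in X_T:\ x'_{-t}=x_{-t}\}\big|,\qquad t\in[c].
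\]
We write $\ell^W_t(x,w)=\ell_t(x,T)$, where $T$ is the segment of the run on $W$ that contains the iteration $(x,w)$.

\subsection{One box}

\begin{lem}\label{lem:force}
Let $W$ be cheap, let $W'\subseteq W$ be a box, and let $(x,w)$ be uniform in $X\times W'$. For each $t\in[c]$ and $\Delta\ge0$, with probability $1-O(K2^{-\Delta})$,
\[
\pi^C_t(W')-\Delta\ \le\ \ell^W_t(x,w)\ \le\ m-\pi^B_t(W')+\Delta.
\]
\end{lem}

\begin{proof}
For the left inequality, put $\pi=\pi_t^C(W')$ and condition on the coordinates of $w$ that do not index $C_t$. Call the other coordinates $v$. There remain $|X|2^\pi$ equally likely iterations $(x,v)$. In a segment $T$, the pair $(x_{-t},v)$ takes at most $2M$ values, because it is determined by an entry of $C_t$. For each value, at most $2^{\pi-\Delta}$ choices of $x_t$ give a point $x\in X_T$ with $\ell_t(x,T)<\pi-\Delta$. So the inequality fails for at most
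\[
(2K|X|/M)\cdot2M\cdot2^{\pi-\Delta}=4K2^{-\Delta}\cdot|X|2^\pi
\]
of these iterations.

For the right inequality, put $\pi=\pi^B_t(W')$, condition on the coordinates of $w$ that do not index $B_t$, and call the others $u$. In a segment $T$, the pair $(x_t,u)$ takes at most $2M$ values. The number of $t$-lines with more than $2^{m-\pi+\Delta}$ points of $X_T$ is at most $2M2^{\pi-m-\Delta}\le4n2^{\pi-\Delta}$. A line and a pair $(x_t,u)$ determine the iteration. So the inequality fails for at most $16nK2^{-\Delta}\cdot|X|2^\pi$ of the $|X|2^\pi$ iterations.
\end{proof}

\subsection{Two boxes}

The next lemma is where we use the fact that all runs follow the same order.

\begin{lem}\label{lem:agree}
Let $W$ and $W'$ be cheap, let $w\in W\cap W'$, and let $x$ be uniform in $X$. For each $t\in[c]$ and $\Delta\ge0$,
\[
\Pr\big[\,|\ell_t^W(x,w)-\ell_t^{W'}(x,w)|>\Delta\,\big]\le16K2^{-\Delta}.
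\]
\end{lem}

\begin{proof}
List $X\times\{w\}$ in the order $\prec$. Each of the two runs cuts this list into intervals. Consider the pairs $(T,T')$ of segments, one from each run, that share an element of the list. Their number is at most the total number of segments, which is at most $4K|X|/M$.

Fix such a pair. Suppose that a $t$-line $\Lambda$ contains a point $x\in X_T\cap X_{T'}$ with $\ell_t(x,T')<\ell_t(x,T)-\Delta$. Then $|X_{T'}\cap\Lambda|<2^{-\Delta}|X_T\cap\Lambda|$. Summing over these lines, there are at most $2^{-\Delta}\cdot2M$ such points. The same holds with $T$ and $T'$ exchanged. Summing over the pairs gives at most $16K2^{-\Delta}|X|$ exceptional points.
\end{proof}

\subsection{Many boxes}

\begin{lem}\label{lem:many}
Let $Z$ be an interval of $\Theta(m)$ integers. Suppose there are anchored boxes $W(\alpha)$, for $\alpha\in Z^c$, with the following properties.
\begin{enumerate}
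\item[(i)] $Q^*(X\times W(\alpha))=O(|X|)$.
\item[(ii)] For every product $I=I_1\times\dots\times I_c$ of subintervals of $Z$, the box $W(I)=\bigcap_{\alpha\in I}W(\alpha)$ satisfies, for all $\alpha\in I$ and $t\in[c]$,
\[
\pi^B_t(W(I))\ge m-\alpha_t-2|I_t|,\qquad\pi^C_t(W(I))\ge\alpha_t-2|I_t|.
\]
\end{enumerate}
Then $P(M)=\Omega((\log m)^c)$, also for randomized orders.
\end{lem}

\begin{proof}
By (i), it suffices to show that if every $W(\alpha)$ is cheap, then $K=\Omega((\log m)^c)$. We may assume $K\le m$. Put $\Delta=\lceil2\log m\rceil$, so that the failure probabilities in Lemmas \ref{lem:force} and \ref{lem:agree} are $O(1/m)$. Abbreviate $\ell^{W(\alpha)}$ to $\ell^\alpha$.

Let $h_j=(36c)^j\Delta$, and let $J$ be the largest integer with $h_J\le|Z|$. Then $J=\Theta(\log m)$. Shorten $Z$ to length $h_J$, and for each $j\in[J]$ partition it into intervals of length $h_j$. Draw $\alpha\in Z^c$ and $x\in X$ uniformly and independently.

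For $\mathbf j=(j_1,\dots,j_c)\in[J]^c$, let $I_t$ be the interval of length $h_{j_t}$ that contains $\alpha_t$, let $I=\prod_tI_t$, and draw $w=w_{\mathbf j}$ uniformly from $W(I)$. Call $\mathbf j$ \emph{visible} if
\begin{equation}\label{eq:visible}
3h_{j_t-1}<|\ell^\alpha_t(x,w)-\alpha_t|\le3h_{j_t}\qquad\text{for all }t\in[c].
\end{equation}
We claim that each $\mathbf j$ is visible with probability at least $1/2$.

By Lemma \ref{lem:force} and (ii), we have $|\ell^\alpha_t(x,w)-\alpha_t|\le2h_{j_t}+\Delta\le3h_{j_t}$, except with probability $O(1/m)$. For the left inequality, draw a second point $\alpha'$ uniformly from $I$. Conditional on $I$, the point $\alpha$ is uniform in $I$ and independent of $(\alpha',x,w,\prec)$. Hence
\[
\Pr\big[\,|\ell_t^{\alpha'}(x,w)-\alpha_t|\le4h_{j_t-1}\,\big]\le\frac{8h_{j_t-1}+1}{h_{j_t}}\le\frac1{4c}.
\]
Since $w\in W(\alpha)\cap W(\alpha')$, Lemma \ref{lem:agree} shows that $\ell^\alpha_t(x,w)$ and $\ell^{\alpha'}_t(x,w)$ differ by at most $\Delta\le h_{j_t-1}$, except with probability $O(1/m)$. By a union bound over $t$, condition \eqref{eq:visible} fails with probability at most $1/4+O(1/m)$. This proves the claim.

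A visible $\mathbf j$ gives a segment $T$ of the run on $W(\alpha)$ with $x\in X_T$, namely the one containing $(x,w_{\mathbf j})$. The ranges in \eqref{eq:visible} are disjoint for different values of $j_t$, so $\mathbf j$ can be recovered from $\alpha$ and the shape of $T$ at $x$. Different visible vectors thus give different segments. Taking expectations,
\[
\frac{J^c}2\ \le\ \mathbb E\,\#\{T:\ x\in X_T\}\ =\ \mathbb E\sum_T\frac{|X_T|}{|X|}\ \le\ 4K.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
For every $n$ there is a projective nest with $n$ arrays for which
\[
P(M)=\Omega\big((\log\log M)^{\lfloor(n-1)/2\rfloor}\big),
\]
also for randomized orders. For $n=3$, the nest \eqref{eq:ex} is an example.
\end{thm}

\begin{proof}
For $n\le2$ there is nothing to prove. Otherwise let $c=\lfloor(n-1)/2\rfloor$ and take the arrays
\[
A(x_0,\dots,x_c),\qquad B_t(x_t,u_t),\qquad C_t(x_{-t},v_t)\qquad(t\in[c]).
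\]
If $n$ is even, add one more array indexed like $A$. Let $Z=\{0,\dots,\lfloor m/c\rfloor\}$, and define $W(\alpha)$ by $u_t\le2^{m-\alpha_t}$ and $v_t\le2^{\alpha_t}$.

To check (i), put $\alpha_0=m-\sum_{t\ge1}\alpha_t\ge0$ and cut $X$ into $|X|/2^m$ blocks with sides $2^{\alpha_0},\dots,2^{\alpha_c}$. The product of a block with $W(\alpha)$ touches $2^m$ entries of each array, so it fits in cache, and the total cost is at most $n|X|$. Property (ii) holds because $\pi^B_t(W(I))=m-\max I_t$ and $\pi^C_t(W(I))=\min I_t$. Now apply Lemma \ref{lem:many}.
\end{proof}

\section{Order Construction}\label{sec:upper}

For each $j$, count the distinct nonempty sets among $S_1\setminus S_j,\dots,S_n\setminus S_j$. Let $r$ be the largest of these counts, so that $r\le n-1$.

\begin{thm}\label{thm:upper}
For every projective nest and every sufficiently large $M$, there is an order of $\N^d$ whose restriction to any anchored box $[L]$, executed with LRU replacement, makes
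\[
O\big((\log\log M)^{\lfloor r/2\rfloor}\big)\cdot Q^*([L])
\]
loads. In particular, $P(M)=O((\log\log M)^{\lfloor(n-1)/2\rfloor})$.
\end{thm}

We divide $\N^d$ into the \emph{cells}
\[
D_k=\{x:\ \lceil\log x_i\rceil=k_i\text{ for all }i\},\qquad k\in\Z_{\ge0}^d,
\]
and use the same notation for subsets of the loops. The $i$th side of $D_k$ has length at most $2^{k_i}$. If $D_k$ meets $[L]$, then $k\le\beta$, where $\beta_i=\lceil\log L_i\rceil$.

A cell needs about $2^{q(k)}$ tiles. Many cells below $\beta$ may have $q(k)$ close to $q(\beta)$, and these must share their tiles. For each cell we will identify loops that do not contribute to $q(k)$, and round up the cache space that those loops need. Cells with the same rounded requirement are then executed together.

\subsection{Rounding inside a polytope}

Fix a finite list of nonzero vectors $a\in\R^p_{\ge0}$. Consider a system of inequalities $\langle a,y\rangle\le b_a$, one for each entry of the list, that includes $y_i\le m$ for every $i\in[p]$. An inequality \emph{involves} the coordinates $i$ with $a_i>0$. Call $y\ge0$ \emph{admissible} if it satisfies the system, with slack at least $1$ in each inequality that involves two or more coordinates.

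\begin{lem}\label{lem:round}
There is a map $\sigma$ sending each admissible $y$ to a solution $\sigma(y)\ge y$ of the system, with the following properties. If $\tau\ge0$ and $\langle a,z\rangle\le b_a+\tau$ for all $a$, then
\begin{enumerate}
\item[(a)] $z_i-y_i=O(\sigma_i(y)-y_i+\tau)$ for all $i$ and all admissible $y\le z$;
\item[(b)] $\sigma$ takes $O((\tau+1)^p(\log m)^{\lfloor p/2\rfloor})$ values on the admissible $y\le z$.
\end{enumerate}
The constants depend only on the list of vectors. If every inequality involves just one coordinate, then $\sigma$ is constant.
\end{lem}

\begin{proof}
Choose $\Gamma\ge1$ with $\sum_ia_i\le\Gamma$ for all $a$, and $a_i\ge1/\Gamma$ for all nonzero entries. Discard the inequalities with $b_a>\Gamma m$, since they follow from $y\le m$. For admissible $y$, let $\delta_a=b_a-\langle a,y\rangle$. These slacks are computed once and are not updated.

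Initially all coordinates are \emph{free}. An inequality is \emph{open} while it involves at least two free coordinates. The \emph{cap} of a free coordinate $i$ is the minimum of
\begin{equation}\label{eq:cap}
\frac1{a_i}\Big(b_a-\sum_{l\ne i}a_l\sigma_l\Big)
\end{equation}
over the inequalities in which $i$ is the only free coordinate involved. There is always one of these, namely $y_i\le m$. As long as some inequality is open, perform the following round.
\begin{enumerate}
\item Choose an open inequality $a$ with least $\delta_a$, breaking ties by a fixed rule. Let $\eta$ be the integer power of two with $\delta_a/(8\Gamma)<\eta\le\delta_a/(4\Gamma)$.
\item Simultaneously for all free $i$ involved in $a$, let $\sigma_i$ be the smaller of $\eta(\lceil y_i/\eta\rceil+1)$ and the cap of $i$. These coordinates are no longer free.
\end{enumerate}
When no inequality is open, set each remaining $\sigma_i$ equal to its cap. If no inequality was ever open, the result does not depend on $y$.

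\emph{Feasibility.} Consider any inequality $a'$. If $l$ is fixed in a round at whose start $a'$ is open, then $\sigma_l-y_l\le2\eta\le\delta_{a'}/(2\Gamma)$. All such coordinates together use at most half of the slack $\delta_{a'}$. At most one other coordinate $i$ is involved in $a'$. If there is one, its cap ensures that $\sigma$ satisfies $a'$, and the value \eqref{eq:cap} contributed by $a'$ is at least $y_i+\delta_{a'}/(2\Gamma)$. So $\sigma$ is a solution.

It also follows that for each $i$ there is an inequality $a'$ involving $i$ with
\begin{equation}\label{eq:raise}
\sigma_i-y_i\ge\delta_{a'}/(8\Gamma)\ge0.
\end{equation}
Indeed, if $\sigma_i$ equals its cap, take the inequality that attains the cap. Otherwise $\sigma_i-y_i\ge\eta$, and we take the inequality chosen in that round. In particular $\sigma\ge y$.

\emph{Proof of (a).} If $y\le z$ and an inequality $a'$ involves $i$, then
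\begin{equation}\label{eq:near}
0\le z_i-y_i\le\Gamma\langle a',z-y\rangle\le\Gamma(\delta_{a'}+\tau).
\end{equation}
Combine this with \eqref{eq:raise}.

\emph{Proof of (b).} For each round, record $a$, $\eta$, and the integers $\lceil y_i/\eta\rceil$ for the coordinates being fixed. A cap depends only on the coordinates fixed earlier, so the record determines $\sigma(y)$. Each round fixes at least two coordinates, so there are at most $\lfloor p/2\rfloor$ rounds. In a round there are $O(1)$ choices of $a$. There are $O(\log m)$ choices of $\eta$, because $1\le\delta_a\le\Gamma m$. Given these, \eqref{eq:near} gives $0\le z_i-y_i\le\Gamma(8\Gamma\eta+\tau)$. As $\eta>1/(8\Gamma)$, each of the at most $p$ recorded integers has $O(\tau+1)$ possible values.
\end{proof}

\subsection{Grouping cells into passes}

For each $k\in\Z^d_{\ge0}$, fix a vector $s\in\cS_{[d]}$ that attains $q(k)$. Let $G=G(k)$ be the union of the supports $S_j$ with $s_j>0$, and let $F=[d]\setminus G$. Let $\cE$ be the family of distinct nonempty sets of the form $S_j\cap F$.

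For $y\in\R^{\cE}$, write $y_j=y_{S_j\cap F}$, with $y_j=0$ if $S_j\cap F$ is empty. Write $m-y$ for the capacity vector $(m-y_j)_{j\in[n]}$. For $\lambda\in\R^d$, define $y(\lambda)\in\R^\cE$ by $y_E(\lambda)=\lambda(E)$. Thus $y_j(k)$ is the part of array $j$'s logarithmic capacity taken by the loops in $F$. Consider the system
\begin{equation}\label{eq:system}
\begin{aligned}
y_E&\le m&&(E\in\cE),\\
\sum_{i\in G}g_i(s')k_i-\sum_js'_j(m-y_j)&\le q_G(k;m)+1&&(s'\in\cS_G).
\end{aligned}
\end{equation}
For $y\le m$, the second line says that $q_G(k;m-y)\le q_G(k;m)+1$. Inequalities that involve no coordinate of $y$ hold by \eqref{eq:dual}, and we omit them. The system has the form required by Lemma \ref{lem:round}. It depends only on $(G,k_G)$, and its coefficient vectors depend only on $G$.

\begin{lem}\label{lem:structure}
Let $k\le\beta$ be vectors in $\Z^d_{\ge0}$, let $G=G(k)$, and let $\tau=q(\beta)-q(k)$. Then
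\begin{enumerate}
\item[(a)] $q(k)=q_G(k;m)$, and $\beta_i-k_i=O(\tau)$ for all $i\in G$;
\item[(b)] $y(k)$ is admissible for \eqref{eq:system}, and $y(\beta)$ violates each inequality by at most $O(\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Restricting an optimal $\lambda$ to $G$ gives $q_G(k;m)\le q(k)$. The vector $s$ chosen for $k$ has $g_i(s)=0$ on $F$, so \eqref{eq:dual} gives the reverse inequality. Using the same $s$ at $\beta$ gives $\tau\ge\sum_{i\in G}g_i(s)(\beta_i-k_i)$. The coefficients in this sum are positive and come from a fixed finite set.

(b) Let $\beta'$ agree with $k$ on $G$ and with $\beta$ on $F$, and let $\lambda$ be optimal for $q(\beta')$. Then $y(\lambda)\le m$, and $\lambda_G$ is feasible for $q_G(k;m-y(\lambda))$. Therefore
\[
q_G(k;m-y(\lambda))+\big(\beta(F)-\lambda(F)\big)\le q(\beta')\le q(\beta)=q(k)+\tau.
\]
The first term on the left is at least $q_G(k;m)=q(k)$, and the second is nonnegative. So the first is at most $q(k)+\tau$ and the second is at most $\tau$. Since $\lambda_F\le\beta_F$, we get $y_E(\beta)\le y_E(\lambda)+\tau\le m+\tau$ for every $E$. At $y(\beta)$, the left side of the inequality for $s'$ is then at most $q(k)+\tau+\tau\sum_js'_j$. This bounds the violations. The special case $\beta=k$, $\tau=0$ shows that $y(k)$ is admissible.
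\end{proof}

Apply Lemma \ref{lem:round} to the system \eqref{eq:system}, and attach to $k$ the triple $(G,k_G,\sigma)$, where $\sigma=\sigma(y(k))$. A \emph{pass} consists of all the cells with a given triple. Its iterations form a set
\[
D_{k_G}\times\bigcup_{k_F\in\cC}D_{k_F}
\]
for some $\cC\subset\Z^F_{\ge0}$. The set $\cC$ is finite, since $k(E)\le\sigma_E\le m$ for all $E\in\cE$ and these sets cover $F$. If $F$ is empty, the pass is a single cell.

\subsection{Ordering the cells of a pass}

Each cell of a pass fits in the space reserved by $\sigma$, but their union need not. We order the cells so that those below any given $\beta$ fall into a few consecutive groups that do fit.

\begin{lem}\label{lem:order}
Let $\cE$ be a family of sets with union $F$, and let $\sigma\in\R^\cE$. Let $\cC\subset\Z_{\ge0}^F$ be such that $u_E(k):=\sigma_E-k(E)\ge0$ for all $k\in\cC$ and $E\in\cE$. Then $\cC$ has a linear order with the following property. Let $\beta\in\Z^F_{\ge0}$ and $\tau\ge0$, put $\cC_\beta=\{k\in\cC:k\le\beta\}$, and suppose that
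\begin{equation}\label{eq:hyp}
\beta(E)-k(E)\le\gamma\,(u_E(k)+\tau)\qquad\text{for all }k\in\cC_\beta,\ E\in\cE.
\end{equation}
Then $\cC_\beta$ splits into $(\tau+2)^{O(1)}$ consecutive groups, in each of which the union of the cells $D_k$ has a projection of size at most $2^{\sigma_E}$ onto each $E\in\cE$. The constant depends only on $\gamma$ and $|F|$.
\end{lem}

\begin{proof}
Give $k$ one \emph{label} $(u_E(k),E,k_E)$ for each $E\in\cE$. Order all labels by their first entry, breaking ties by a fixed rule. Write the labels of $k$ in increasing order to form a word, and order $\cC$ lexicographically by these words. The word determines $k$, because $\cE$ covers $F$. The order does not depend on $\beta$ or $\tau$.

Now consider the labels that occur in $\cC_\beta$. The differences $\beta_i-k_i$ are nonnegative integers. By \eqref{eq:hyp}, the number of labels for $E$ with first entry at most $U$ is therefore at most $(\gamma(U+\tau)+1)^{|F|}$. Choose an integer $\theta_0\ge0$ with
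\[
\sum_{v\ge\theta_0}(\gamma(2v+1)+1)^{|F|}2^{-v}\le1,
\]
and put $\theta=\theta_0+\lceil\tau\rceil$. Call a label \emph{heavy} if its first entry is less than $\theta$, and \emph{light} otherwise. Put two vectors of $\cC_\beta$ in the same group if they have the same heavy labels. There are $(\tau+2)^{O(1)}$ heavy labels, and each vector has at most $|\cE|$ of them, so there are $(\tau+2)^{O(1)}$ groups.

Every heavy label precedes every light label. A group thus consists of the words that begin with a given heavy prefix and whose next letter, if there is one, is light. Such words are consecutive in the lexicographic order.

Fix a group and a set $E$. The projection of $D_k$ onto $E$ depends only on the label of $k$ for $E$, and has size at most $2^{\sigma_E-u_E(k)}$. If this label is heavy, it is the same throughout the group, and we are done. Otherwise it is light throughout the group. Sort the light labels by the integer part $v\ge\theta$ of their first entry. As $\tau\le v$, their projections have total size at most
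\[
2^{\sigma_E}\sum_{v\ge\theta}(\gamma(v+1+\tau)+1)^{|F|}2^{-v}\le2^{\sigma_E}.\qedhere
\]
\end{proof}

\subsection{The order}

For each pass $(G,k_G,\sigma)$, let $\lambda$ be optimal for $q_G(k;m-\sigma)$. Cut $D_{k_G}$ into \emph{blocks} with sides $2^{\lfloor\lambda_i\rfloor}$, clipped at its boundary. Since $\sigma$ solves \eqref{eq:system}, the number of blocks is at most
\begin{equation}\label{eq:blocks}
2^{d+k(G)-\lambda(G)}\le2^{d+1+q(k)}.
\end{equation}
The order is given by the following program, which does not mention $L$:
\begin{align*}
&\text{for each pass, in any fixed enumeration:}\\
&\qquad\text{for each block of }D_{k_G}\text{:}\\
&\qquad\qquad\text{for each }k_F\in\cC\text{, in the order of Lemma \ref{lem:order}:}\\
&\qquad\qquad\qquad\text{execute }\text{block}\times D_{k_F}\text{ lexicographically.}
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a union $G$ of supports, put $\kappa_G=0$ if every inequality in \eqref{eq:system} involves just one coordinate, and $\kappa_G=\lfloor|\cE|/2\rfloor$ otherwise. Let $\kappa=\max_G\kappa_G$. We have $\kappa_\emptyset=0$, because $\cS_\emptyset=\{0\}$. Any other $G$ contains some $S_j$. The members of $\cE$ then have the form $(S_{j'}\setminus S_j)\cap F$, so $|\cE|\le r$. Hence $\kappa\le\lfloor r/2\rfloor$, and it suffices to prove the theorem with exponent $\kappa$.

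Fix $L$ and let $\beta_i=\lceil\log L_i\rceil$. Only the passes containing some $k\le\beta$ can meet $[L]$; call them \emph{active}. By Lemma \ref{lem:structure}(a), the number $\tau=q(\beta)-q(k)\ge0$ depends only on the pass. Fix an integer $t\ge0$, and consider the active passes with $t\le\tau<t+1$.

We first count them. By Lemma \ref{lem:structure}(a), there are $O((t+1)^d)$ possibilities for $(G,k_G)$. For each one, Lemma \ref{lem:structure}(b) lets us apply Lemma \ref{lem:round} with $z=y(\beta)$ and violation $O(\tau)$. Since $y(k)\le y(\beta)$ whenever $k\le\beta$, there are $(t+2)^{O(1)}(\log m)^\kappa$ such passes in all.

Next we bound the cost of one of them. By \eqref{eq:blocks}, it has $O(2^{q(\beta)-t})$ blocks. Lemma \ref{lem:round}(a) gives \eqref{eq:hyp} with $\gamma=O(1)$. So the iterations of $[L]$ belonging to one block split into $(t+2)^{O(1)}$ segments, one for each group of Lemma \ref{lem:order}. Such a segment touches at most
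\[
2^{\lambda(S_j\cap G)}\cdot2^{\sigma_j}\le2^m
\]
entries of array $j$, and hence at most $M$ words. By (S2), it costs at most $M$ loads.

The total number of loads is therefore at most
\[
M2^{q(\beta)}(\log m)^\kappa\sum_{t\ge0}(t+2)^{O(1)}2^{-t}=O\big(M2^{q(\beta)}(\log m)^\kappa\big).
\]
By Lemma \ref{lem:dd}, this is $O((\log m)^\kappa)\cdot(Q^*([L])+M)$, as required.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Tensor contractions and other three-array nests}

In a matrix product or a tensor contraction, each loop indexes at least two of the three arrays. Then $r\le1$, and Theorem \ref{thm:upper} gives a constant price. The same is true of the pairwise interactions $A_1(x_1)\mathrel{+}=f(A_2(x_1),A_3(x_2))$. So none of the examples in \cite{DD20} shows the effect studied here, although a single additional loop can produce it. Let the \emph{type} of a loop be the set of arrays that it indexes.

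\begin{thm}\label{thm:three}
Consider a projective nest with three arrays. Suppose they can be named $A,B,C$ so that
\begin{enumerate}
\item[(1)] loops of both types $\{A,B\}$ and $\{A,C\}$ occur, and
\item[(2)] loops of at least two of the types $\{B\}$, $\{C\}$, $\{B,C\}$ occur.
\end{enumerate}
Then $P(M)=\Theta(\log\log M)$. Otherwise $P(M)=\Theta(1)$.
\end{thm}

\begin{proof}
Suppose there is such a naming. The upper bound is Theorem \ref{thm:upper}. For the lower bound, keep four loops that witness (1) and (2), and set all other bounds to $1$. Up to exchanging $B$ and $C$, we are left with either \eqref{eq:ex}, which is covered by Theorem \ref{thm:lower}, or
\begin{equation}\label{eq:second}
A(x_0,x_1),\qquad B(x_1,u,v),\qquad C(x_0,v).
\end{equation}
For the latter we apply Lemma \ref{lem:many} with $c=1$. Let $Z$ consist of the integers in $[m/3,m/2]$, and define $W(\alpha)$ by $u\le2^{m-2\alpha}$ and $v\le2^\alpha$. The product of a $2^{m-\alpha}\times2^\alpha$ block of $X$ with $W(\alpha)$ touches $2^m$ entries of each array, which gives (i). Property (ii) follows from
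\[
\pi_1^B(W(I))=m-2\max I+\min I,\qquad\pi_1^C(W(I))=\min I.
\]

Now suppose there is no such naming. We show that the sets $\cS_G$ can be chosen so that $\kappa=0$ in the proof of Theorem \ref{thm:upper}. We know that $\kappa_\emptyset=0$. If $G$ contains the supports of two arrays, then $|\cE|\le1$. In the remaining case $G$ is the support of one array, which we name $A$. If (2) fails, then again $|\cE|\le1$.

If (1) fails, the three sets $S_j\cap G$ form a chain under inclusion. We claim that
\[
q_G(k;\mu)=\max\big\{0,\ \max_j\,(k(S_j\cap G)-\mu_j)\big\}.
\]
Call the right side $\nu$. It is a lower bound by \eqref{eq:dual}. To attain it, start from $\lambda=k_G$ and remove a total of $\nu$, exhausting the coordinates in the smaller sets of the chain first. Then $\lambda(S_j\cap G)=\max\{0,k(S_j\cap G)-\nu\}\le\mu_j$, which proves the claim. We may therefore let $\cS_G$ consist of zero and the three unit vectors. Each inequality of \eqref{eq:system} then involves one coordinate, so $\kappa_G=0$.
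\end{proof}

\subsection{MTTKRP}

The matricized tensor times Khatri--Rao product is the main kernel in computing CP decompositions; see \cite{BKR18} for its communication cost when the dimensions are known. For a three-way tensor $B$, with rank index $x_0$, it is the nest
\begin{equation}\label{eq:mttkrp}
A(x_0,x_1)\mathrel{+}=B(x_1,u,v)\,C(x_0,v)\,C'(x_0,u).
\end{equation}

\begin{thm}
The nest \eqref{eq:mttkrp} has price $\Theta(\log\log M)$.
\end{thm}

\begin{proof}
There are four arrays, so Theorem \ref{thm:upper} gives the upper bound. For the lower bound, use the boxes and blocks chosen for \eqref{eq:second}. The product of a block with $W(\alpha)$ touches $2^{2m-3\alpha}\le2^m$ entries of $C'$, because $\alpha\ge m/3$. So both hypotheses of Lemma \ref{lem:many} still hold.
\end{proof}

\subsection{Fixed block sizes and unknown starting points}

Our order treats small and large index values differently, and so relies on the loops starting at $1$. We show that this is necessary. Call an order \emph{conventional} if it arises from strip-mining with fixed block sizes, to any depth, followed by loop interchange. In other words, each index is written in a fixed mixed radix, and iterations are compared lexicographically by some fixed arrangement of all the digits.

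\begin{thm}\label{thm:offset}
Consider the nest \eqref{eq:ex}, whose price is $\Theta(\log\log M)$.
\begin{enumerate}
\item[(a)] If the supremum in \eqref{eq:price} is taken over all boxes, anchored or not, the price becomes $\Theta(\sqrt M)$.
\item[(b)] Every conventional order loses a factor $\Omega(\sqrt M)$ on some anchored box.
\end{enumerate}
\end{thm}

\begin{proof}
Put $N=2^m$ and $X=[N]^2$, so that $M<6N$. For $u,v\in[N]$, call $X\times[N]\times\{v\}$ a \emph{row} and $X\times\{u\}\times[N]$ a \emph{column}. Each has optimal cost $O(|X|)$, by the blocks with $\alpha=0$ and $\alpha=m$ in the proof of Theorem \ref{thm:lower}. Suppose that an order executes each row and each column with at most $K|X|$ loads, where $K\ge1$. We show that $K=\Omega(\sqrt M)$.

By (S1), these $2N$ executions have at most $4KN|X|/M$ segments in total. For a row segment $T$, let $p(T,u)$ be the number of entries $B(\cdot,u)$ that it touches. For a column segment $T'$, let $p(T',v)$ be the number of entries $C(\cdot,v)$ that it touches. For each segment these numbers sum to at most $2M$. Each of the $N^2|X|$ iterations $(x,u,v)$ lies in one row segment $T$ and one column segment $T'$. Call it \emph{wide} if $p(T,u)$ or $p(T',v)$ exceeds $\theta=192K$.

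A segment has at most $2M/\theta$ indices with $p>\theta$. It contains at most $2M$ iterations with any one of them, since these iterations use distinct entries of $A$. So the number of wide iterations is at most
\[
(4KN|X|/M)\cdot4M^2/\theta\le N^2|X|/2.
\]

Partition the other iterations into the nonempty pieces $T\cap T'$. A piece lies in a single slice $X\times\{(u,v)\}$, and its size is at most
\[
p(T,u)\,p(T',v)\le\theta\min\{p(T,u),\,p(T',v)\}.
\]
Both $T$ and $T'$ meet the slice in an interval of the order. So the last iteration of the piece is the last iteration of the slice in $T$ or in $T'$. Charge the piece to $(T,u)$ or $(T',v)$ accordingly. No pair is charged twice, so
\[
N^2|X|/2\le\theta\cdot2M\cdot4KN|X|/M.
\]
Hence $K^2=\Omega(N)$. This proves the lower bound in (a).

In a conventional order, the comparison of two iterations with the same $v$ does not depend on $v$. So all rows have the same cost, and likewise all columns. The first row and the first column are anchored, which proves (b).

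For the upper bound in (a), execute the cubes of a fixed grid of side $h=2^{\lfloor m/2\rfloor}$ one after another. Each cube touches at most $M$ words. Let $Y$ be a box with side lengths $L_i$, and put $b_i=\min\{L_i,h\}$. Then $Y$ meets at most $\prod_i(3L_i/b_i)$ cubes. By (S2), array $j$ contributes
\[
O\Big(\prod_iL_i\Big/\prod_{i\notin S_j}b_i\Big)
\]
loads. If $b_i=L_i$ for all $i\notin S_j$, this is $O(|\phi_j(Y)|)=O(Q^*(Y))$. Otherwise it is $O(|Y|/h)$. An iteration is determined by its entries of $B$ and $C$, so (S1) gives $|Y|\le4M^2(Q^*(Y)/M+1)$. Thus $|Y|/h=O(\sqrt M)\cdot(Q^*(Y)+M)$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}

The optimal tile of a projective nest can vary by polynomial factors as the loop bounds change. Even so, one order comes within a power of $\log\log M$ of the optimum for all bounds, and for $n$ arrays the worst-case power is exactly $\lfloor(n-1)/2\rfloor$. The two proofs explain this number in the same way. One array determines the cost. Each further factor of $\log\log M$ needs two more arrays, which constrain one parameter of the tile shape from opposite sides.

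Under our order, any two updates to an output entry occur in the same relative order in every box that contains both. The sequence of updates to an entry is therefore independent of the bounds on the loops that index it, such as a batch size. Batch invariance asks for less than one global order, so Theorem \ref{thm:upper} bounds its cost from above, while Theorem \ref{thm:lower} does not bound it from below. We have made no attempt to optimize constants, and we do not count the time spent enumerating iterations.

For four or more arrays we have determined the worst case, but not the price of every individual nest. It would be interesting to know whether that price is always an integer power of $\log\log M$, up to constants, and how to read it from the supports. The corresponding questions for non-projective nests such as convolutions, for nests with dependences, and for assignments of iterations to processors are also open.

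\end{document}
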